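# AN ELEMENTARY PROOF OF BARAUD'S MODEL SELECTION THEOREM FOR REGRESSION ON A FIXED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the oracle inequality of Baraud (2000) for penalized least-squares estimators under a moment condition on the errors. We obtain the theorem for all the penalties, moments and collections of models in the original statement, with the same remainder up to its constant, which we make explicit, and with a smaller leading constant. Talagrand's inequality, the truncation arguments and Rosenthal's inequality are replaced by one application of the Efron–Stein variance bound, whose proof is included.

*Key words and phrases.* Model selection, Mallows' $C_p$, Oracle inequality, Moment inequality, Efron–Stein inequality.

## 1. Introduction

Let $Y=s+\varepsilon$ be an observed vector of $\mathbb R^n$, where $s$ is unknown and the coordinates of $\varepsilon$ are independent and centered, with variance $\sigma^2$. Given linear spaces $S_m$ of dimensions $D_m$, one can estimate $s$ by projecting $Y$ onto any of them. Mallows (1973) proposed to choose the space by adding $2\sigma^2D_m/n$ to the mean squared residual and minimizing the sum. Baraud (2000, Theorem 3.1) proved a non-asymptotic oracle inequality for this rule, with 2 replaced by any constant larger than 1, assuming only that the errors have a moment of some order $p>2$.

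The difficulty lies in the norm $\zeta$ of the projection of $\varepsilon$ onto a space of dimension $D$. Take $\sigma=1$ and fix $K>1$. One needs a bound of order $Dx^{-p/2}$ on $\mathbb P[\zeta^2\ge x]$ for $x\ge KD$. Markov's inequality applied to $|\zeta^2-D|^{p/2}$ does not give this when $p>4$, since the expectation of that variable is of order $D^{p/4}$ even for Gaussian errors.

Baraud starts from the concentration inequality of Talagrand (1996). A first truncation turns it into a moment inequality for unbounded empirical processes, and a second one yields a deviation bound for quadratic forms. The linear terms produced by the bias are handled separately by Rosenthal's inequality, and the resulting tails are integrated. Gendre (2014) extended this approach to correlated observations.

Later results can replace part of this argument, but they have substantial proofs of their own. The Fuk–Nagaev inequality of Einmahl and Li (2008) again rests on a version of Talagrand's inequality. The most direct alternative that we know is Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005). It is proved through the tensorization of $\phi$-entropies, modified $\phi$-Sobolev inequalities and an induction on the order of the moment.

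The proof below uses none of these results. It has two ingredients.

1. We add the direction of $s$ to each model. One projection of the errors per model then controls both the linear and the quadratic terms.
2. We bound the variance of $(\zeta-\lambda\sqrt D)_+^{p/2}$ for some $\lambda>1$. This variable vanishes with probability bounded away from zero, so its variance controls its second moment. The Efron–Stein and Hölder inequalities then give the moment of order $p$ in one step, for every real $p>2$.

Both devices have precedents. The first is used for Gaussian model selection in Giraud (2021, Chapter 2). For the second, the closest work is Lemma 3 of Boucheron et al. (2005), which contains the Efron–Stein bound for $(Z-\mathbb E[Z])_+^{p/2}$. There a moment of lower order remains on the right-hand side. We absorb it by moving the threshold, as is classically done with a median to pass from $\mathbb L^2$ to $\mathbb L^p$ Poincaré inequalities (see Milman (2009, Section 2)). The linearization of a norm inside the Efron–Stein inequality is also standard; Massart and Rivoirard (2025, Section 2.4) use it to bound the variance of $\zeta$ for Rademacher errors. Our contribution is to show that these elementary steps suffice for the whole theorem.

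Section 2 fixes the notation and Section 3 states the results. The moment inequality that we use is stated in Section 4, and the proofs are in Section 5. The Appendix proves the Efron–Stein inequality.

## 2. The statistical framework

The observations are

$$Y_i=s(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The points $x_i\in\mathcal X$ are deterministic and need not be distinct. The errors are independent and centered, with a known common variance $\sigma^2>0$. We put

$$\tau_p=\max_{i\le n}\mathbb E[|\varepsilon_i|^p]/\sigma^p,$$

so that $\tau_p\ge1$ for $p\ge2$. In Baraud's setting the errors are identically distributed and $\tau_p=\mathbb E[|\varepsilon_1|^p]/\sigma^p$.

Let $\mu_n=n^{-1}\sum_i\delta_{x_i}$, and write $\|\cdot\|_n$ and $\mathrm d_n$ for the norm and the distance of $\mathbb L^2(\mathcal X,\mu_n)$. Let $(S_m)_{m\in\mathcal M_n}$ be a finite family of linear subspaces of this space, with dimensions $D_m\ge0$. The least-squares estimator $\hat s_m$ minimizes

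$$\gamma_n(t)=\frac1n\sum_{i=1}^n(Y_i-t(x_i))^2$$

over $S_m$. By Pythagoras' theorem, the smallest risk among these estimators is

$$M_n^*=\min_{m\in\mathcal M_n}\mathbb E\big[\|s-\hat s_m\|_n^2\big]=\min_{m\in\mathcal M_n}\Big(\mathrm d_n^2(s,S_m)+\frac{D_m}{n}\sigma^2\Big). \tag{2}$$

Given $\mathrm{pen}:\mathcal M_n\to\mathbb R_+$, let $\hat m$ be any measurable minimizer of $\gamma_n(\hat s_m)+\mathrm{pen}(m)$. The penalized estimator $\tilde s=\hat s_{\hat m}$ satisfies

$$\gamma_n(\tilde s)+\mathrm{pen}(\hat m)\le\gamma_n(t)+\mathrm{pen}(m)\qquad\text{for all }m\in\mathcal M_n,\ t\in S_m. \tag{3}$$

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the unnormalized Euclidean norm and inner product of $\mathbb R^n$, and $e_1,\dots,e_n$ for its canonical basis. For $p\ge2$ and $K>1$ we set

$$C(p,K)=p^p\big(1-K^{-1/4}\big)^{-3p/2}\ge1 .$$

## 3. Main results

The following is Theorem 3.1 of Baraud (2000), with explicit constants.

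**Theorem 3.1.** *In the framework (1), let $\theta>0$, $q>0$ and $p>2(1+q)$, and assume that $\tau_p<\infty$. Take*

$$\mathrm{pen}(m)=(1+\theta)\frac{D_m}{n}\sigma^2$$

*and set $\kappa(\theta)=2(1+2/\theta)(1+\theta)$. Then*

$$\mathbb E\Big[\big(\|s-\tilde s\|_n^2-\kappa(\theta)M_n^*\big)_+^q\Big]\le C'(\theta,p,q)\,\tau_p\Bigg(1+\sum_{\substack{m\in\mathcal M_n\\ D_m\ge1}}D_m^{-(p/2-1-q)}\Bigg)\frac{\sigma^{2q}}{n^q}, \tag{4}$$

*where $C'(\theta,p,q)=2\kappa(\theta)^qC(p,K)$ and $K=(1+\theta)/(1+\theta/2)$.*

**Comments.**

- The original proof gives the larger value $\kappa(\theta)=2(1+4/\theta)(1+\theta)$.
- Baraud's risk bounds (his Corollaries 3.1 and 3.2) are deduced from (4), so they no longer depend on Talagrand's inequality either.

In the course of his proof, Baraud obtains a deviation bound for more general penalties, his inequality (28). We do not need it for Theorem 3.1, but our argument recovers it too.

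**Proposition 3.1.** *Let $\eta>0$ and $p\ge2$, with $\tau_p<\infty$. Suppose that $\mathrm{pen}(m)\ge(1+\eta+L_m)D_m\sigma^2/n$ for all $m$, where $L_m\ge0$. Then for every $x>0$, the event*

$$\|s-\tilde s\|_n^2\ge\Big(2+\frac4\eta\Big)\min_{m\in\mathcal M_n}\big(\mathrm d_n^2(s,S_m)+\mathrm{pen}(m)\big)+\Big(1+\frac2\eta\Big)\frac{x\sigma^2}{n}$$

*has probability at most*

$$C''(p,\eta)\,\tau_p\sum_{m\in\mathcal M_n}\frac{D_m\vee1}{(L_mD_m+x)^{p/2}},$$

*where $C''(p,\eta)$ depends only on $p$ and $\eta$.*

## 4. A moment inequality for projections

Both results rest on the next bound, which is proved in Section 5.2.

**Theorem 4.1.** *Assume that $\sigma=1$ and that $\tau_p<\infty$ for some $p\ge2$. Let $\Pi$ be an orthogonal projector of $\mathbb R^n$ of rank at most $d$, where $d\ge1$, and let $\zeta=|\Pi\varepsilon|$. For every $K>1$,*

$$\mathbb E\big[\zeta^p\,\mathbf 1_{\{\zeta^2\ge Kd\}}\big]\le C(p,K)\,\tau_p\,d. \tag{5}$$

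**Comment.** The right-hand side is linear in $d$ for every $p$. The general inequalities of Boucheron et al. (2005) also lead to (5), with a better dependence on $p$. That dependence plays no role in Baraud's theorem.

## 5. Proofs

We identify a function $t$ with the vector $(t(x_i))_{i\le n}$, so that $n\|t\|_n^2=|t|^2$. Dividing $Y$, $s$ and $\varepsilon$ by $\sigma$, and the penalty by $\sigma^2$, we assume that $\sigma=1$.

### 5.1. Proof of Theorem 3.1

Let $\zeta_m$ be the Euclidean norm of the orthogonal projection of $\varepsilon$ onto $S_m+\mathbb Rs$. This space is deterministic and has dimension at most $d_m=D_m+1$. Fix $a>1$ and set

$$w_m=n\,\mathrm{pen}(m),\qquad W=\max_{m\in\mathcal M_n}\big(a\zeta_m^2-w_m\big)_+ .$$

For every $m$ and every $t\in S_m$, the vector $t-s$ lies in $S_m+\mathbb Rs$. Hence

$$2|\langle t-s,\varepsilon\rangle|\le2|t-s|\,\zeta_m\le\frac{|t-s|^2}{a}+a\zeta_m^2\le\frac{|t-s|^2}{a}+w_m+W. \tag{6}$$

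Expanding the squares in (3) gives

$$|\tilde s-s|^2+w_{\hat m}\le|t-s|^2+w_m+2\langle\tilde s-s,\varepsilon\rangle-2\langle t-s,\varepsilon\rangle .$$

We apply (6) to both inner products. The terms $w_{\hat m}$ cancel, leaving

$$(1-1/a)\,|\tilde s-s|^2\le2\big(|t-s|^2+w_m+W\big).$$

Minimizing over $t$ and $m$, we obtain, for any penalty,

$$|\tilde s-s|^2\le\frac{2a}{a-1}\Big(\min_{m\in\mathcal M_n}\big(n\,\mathrm d_n^2(s,S_m)+w_m\big)+W\Big). \tag{7}$$

Now take $w_m=(1+\theta)D_m$ and $a=1+\theta/2$, so that $K=(1+\theta)/a>1$. Write $\kappa=\kappa(\theta)$. By (2) and (7),

$$|\tilde s-s|^2-\kappa nM_n^*\le\frac{\kappa W}{1+\theta}=\kappa\max_{m\in\mathcal M_n}\big(\zeta_m^2/K-D_m\big)_+ .$$

Repeated models do not affect this maximum, so we may assume that at most one $m$ has $D_m=0$.

The term of index $m$ is at most 1 if $\zeta_m^2<Kd_m$. Otherwise its $q$th power is at most $\zeta_m^{2q}\le d_m^{\,q-p/2}\zeta_m^p$. Therefore, by (5),

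$$\begin{aligned}
\kappa^{-q}\,\mathbb E\Big[\big(|\tilde s-s|^2-\kappa nM_n^*\big)_+^q\Big]
&\le1+\sum_{m}d_m^{\,q-p/2}\,\mathbb E\big[\zeta_m^p\mathbf 1_{\{\zeta_m^2\ge Kd_m\}}\big]\\
&\le1+C(p,K)\,\tau_p\sum_m(D_m+1)^{-(p/2-1-q)} .
\end{aligned}$$

The last sum is at most $1+\sum_{D_m\ge1}D_m^{-(p/2-1-q)}$. Since $C(p,K)\tau_p\ge1$, multiplying by $\kappa^q/n^q$ gives (4). $\square$

### 5.2. Proof of Theorem 4.1

We have $\mathbb E[\zeta^2]=\sum_i\Pi_{ii}\le d$. This settles the case $p=2$, so let $p>2$. Set

$$\lambda=K^{1/4},\qquad c=1-1/\lambda,\qquad X=\big(\zeta-\lambda\sqrt d\big)_+ .$$

The moment $\mathbb E[X^p]$ is finite because $X\le|\varepsilon|$. We bound the variance of $X^{p/2}$ from both sides.

*Lower bound.* Markov's inequality gives $\mathbb P[X>0]\le\lambda^{-2}\le1-c$. By Cauchy–Schwarz, $(\mathbb E[X^{p/2}])^2\le(1-c)\,\mathbb E[X^p]$, that is,

$$c\,\mathbb E[X^p]\le\operatorname{Var}\big(X^{p/2}\big). \tag{8}$$

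*Upper bound.* Let $u=\Pi\varepsilon/\zeta$, with $u=0$ if $\zeta=0$. Then $\Pi u=u$ and $\zeta=\langle u,\varepsilon\rangle$. Moreover,

$$\sum_iu_i^2\le1\qquad\text{and}\qquad u_i^2=\langle u,\Pi e_i\rangle^2\le|\Pi e_i|^2=\Pi_{ii}. \tag{9}$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$ and put $\delta_i=\varepsilon_i-\varepsilon_i'$, so that $\mathbb E[|\delta_i|^p]\le2^p\tau_p$. A superscript $(i)$ indicates that $\varepsilon_i$ has been replaced by $\varepsilon_i'$. We have

$$\zeta^{(i)}\ge\langle u,\Pi\varepsilon^{(i)}\rangle=\langle u,\varepsilon^{(i)}\rangle=\zeta-u_i\delta_i .$$

The function $z\mapsto(z-\lambda\sqrt d)_+^{p/2}$ is convex and differentiable, with a nonnegative derivative. Thus

$$X^{p/2}-(X^{(i)})^{p/2}\le\frac p2X^{p/2-1}\big(\zeta-\zeta^{(i)}\big)\le\frac p2X^{p/2-1}u_i\delta_i .$$

We now use in turn the Efron–Stein inequality (11), Hölder's inequality with the weights $u_i^2$, and the two bounds in (9):

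$$\begin{aligned}
\operatorname{Var}\big(X^{p/2}\big)
&\le\frac{p^2}{4}\,\mathbb E\Big[\sum_iu_i^2X^{p-2}\delta_i^2\Big]\\
&\le\frac{p^2}{4}\Big(\mathbb E\Big[\sum_iu_i^2X^p\Big]\Big)^{1-2/p}\Big(\mathbb E\Big[\sum_iu_i^2|\delta_i|^p\Big]\Big)^{2/p}\\
&\le p^2\big(\mathbb E[X^p]\big)^{1-2/p}(\tau_pd)^{2/p}.
\end{aligned}\tag{10}$$

Comparing (8) and (10) yields $\mathbb E[X^p]\le p^pc^{-p/2}\tau_pd$. On the event $\{\zeta^2\ge Kd\}$ we have $\lambda\sqrt d\le\zeta/\lambda$, and so $\zeta\le X/c$. This proves (5). $\square$

### 5.3. Proof of Proposition 3.1

Apply (7) with $a=1+\eta/2$, and put $K=(1+\eta)/a$ and $y_m=L_mD_m+x$. The event in the proposition implies $W\ge x/2$. It is therefore contained in the union of the events

$$E_m=\big\{a\zeta_m^2\ge(1+\eta)D_m+y_m/2\big\}.$$

If $y_m\ge4(1+\eta)$, then on $E_m$ we have $a\zeta_m^2\ge(1+\eta)d_m+y_m/4$. In particular $\zeta_m^2\ge Kd_m$ and $\zeta_m^2\ge y_m/(4(1+\eta))$. Markov's inequality and (5) give

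$$\mathbb P[E_m]\le\Big(\frac{4(1+\eta)}{y_m}\Big)^{p/2}C(p,K)\,\tau_p\,d_m .$$

If $y_m<4(1+\eta)$, the same bound holds because its right-hand side exceeds 1. We conclude by summing over $m$ and using $d_m\le2(D_m\vee1)$. $\square$

## 6. Appendix

The following variance bound is due to Efron and Stein (1981) and Steele (1986). We include its usual proof, as in Boucheron, Lugosi and Massart (2013, Theorem 3.1).

**Theorem 6.1 (Efron–Stein inequality).** *Let $F$ be a square integrable function of independent variables $\varepsilon_1,\dots,\varepsilon_n$. Let $F^{(i)}$ be obtained from $F$ by replacing $\varepsilon_i$ with an independent copy. Then*

$$\operatorname{Var}(F)\le\sum_{i=1}^n\mathbb E\big[(F-F^{(i)})_+^2\big]. \tag{11}$$

*Proof.* Write $\mathbb E_i$ for the conditional expectation given $\varepsilon_1,\dots,\varepsilon_i$, with $\mathbb E_0=\mathbb E$, and let $G_i=\mathbb E[F\mid\varepsilon_j,\ j\ne i]$. By independence, $\mathbb E_i[F]-\mathbb E_{i-1}[F]=\mathbb E_i[F-G_i]$. These increments are orthogonal and sum to $F-\mathbb E[F]$. By Jensen's inequality,

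$$\operatorname{Var}(F)=\sum_i\mathbb E\big[(\mathbb E_i[F-G_i])^2\big]\le\sum_i\mathbb E\big[(F-G_i)^2\big].$$

Given $(\varepsilon_j)_{j\ne i}$, the variables $F$ and $F^{(i)}$ are independent and identically distributed, with mean $G_i$. Hence

$$\mathbb E\big[(F-G_i)^2\big]=\tfrac12\,\mathbb E\big[(F-F^{(i)})^2\big]=\mathbb E\big[(F-F^{(i)})_+^2\big].\qquad\square$$
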